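\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{hyp}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\RR}{\mathcal R}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact minimax risk of low-rank matrix denoising\\ in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

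\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a large matrix of bounded rank from independent observations in an exponential family, with any smooth link and possibly with missing entries. For white Gaussian noise, the risk of optimal singular value shrinkage is an explicit function of the signal strength. We prove that the same function is the exact asymptotic minimax Kullback--Leibler risk in every exponential family, once strength is measured by Fisher information. A single estimator attains this risk uniformly over incoherent matrices, without knowing the rank, the strengths or the variances, and a matching lower bound holds locally. This gives the sharp constant and the phase transition for Poisson and Gamma denoising, exponential family PCA and one-bit matrix completion. The key step is an inequality showing that white noise is least favourable among all variance profiles with a given total information.
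\end{abstract}

\section{Introduction}

\subsection{Low-rank denoising and completion in an exponential family}

Count tables, speckled images and binary ratings are often modelled by an unknown low-rank matrix $X\in\R^{n\times m}$ and independent variables $Y_{ij}$ with densities
\begin{equation}\label{eq:model}
q(y;X_{ij})=h(y)\exp\big(\eta(X_{ij})y-A(\eta(X_{ij}))\big).
\end{equation}
The dominating measure may be continuous or discrete. The choice $A'(\eta(x))=x$ makes the mean of the data a low-rank matrix, and $\eta(x)=x$ gives exponential family PCA. Each entry is observed independently with a known probability $\alpha\in(0,1]$, and $Y$ denotes the observed entries with their positions. Denoising is the case $\alpha=1$.

Let $\kl(x,x')$ be the Kullback--Leibler (KL) divergence of $q(\cdot;x)$ with respect to $q(\cdot;x')$. Our loss is twice the divergence between the two laws of the data:
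\[
\LL(X,\hat X)=2\alpha\sum_{i,j}\kl(X_{ij},\hat X_{ij}).
\]

\subsection{The Gaussian benchmark}

For standard Gaussian noise and $\alpha=1$, the loss is $\|\hat X-X\|_F^2$, and the best way to shrink singular values is known \cite{SN,Nad,GD}. When $n$ and $m$ grow proportionally, a component of $X$ with squared singular value $\theta$ contributes to its loss, up to $o(n)$, the amount
\begin{equation}\label{eq:R}
\RR(\theta;n,m)=\theta-\frac{(\theta^2-nm)_+^2}{\theta(\theta+n)(\theta+m)},\qquad \RR(0;n,m)=0.
\end{equation}
Below the threshold $\sqrt{nm}$ the component is lost. Above it, the contribution increases to the parameter count $n+m$.

Bigot, Deledalle and F\'eral \cite{BDF} set out to extend optimal shrinkage to exponential families by minimizing unbiased estimates of the quadratic and KL risks. They recovered the optimal rule for Gaussian noise and studied Poisson and Gamma noise numerically. In those cases the variances depend on the unknown signal, and they need not factor into row and column effects. We determine the best risk that any estimator can guarantee in this situation.

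\subsection{Main contributions}

\subsubsection{An exact risk formula}

Suppose that $X$ has $r$ strong components, far above the noise level, and $\ell$ weak components with total Fisher information $\theta$. Theorems \ref{th:upper} and \ref{th:lower} show that the minimax risk is
\begin{equation}\label{eq:main}
r(n+m)+\ell\,\RR(\theta/\ell;n,m)+o(n).
\end{equation}
The family, the link, the sampling rate and the variance profile enter only through $\theta$. One estimator attains \eqref{eq:main} for all $r,\ell,\theta$ at once. The lower bound holds near any prescribed strong part, so it is not caused by a special variance profile. The sampling rate may be as small as $(\log n)^3/n$.

\subsubsection{White noise is least favourable}

Under a variance profile, the error of the natural iterative estimator is described by a system of matrix equations with no explicit solution. Proposition \ref{prop:ineq} bounds this error by \eqref{eq:R}, for every profile and every rank. Conversely, a Sinkhorn scaling of the Fisher information produces, for every profile, signals for which equality holds.

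\subsubsection{Scope}

These results concern statistical limits. The estimator is obtained from the minimax theorem, and we do not show that it can be computed in polynomial time. The rank is bounded. Formula \eqref{eq:main} is the worst case for given $(r,\ell,\theta)$, and particular matrices can be easier, for instance when their weak components have unequal strengths.

\subsection{Related results in the literature}

For low-rank estimation from binary, Poisson or general exponential family data, minimax rates are known up to constant or logarithmic factors \cite{DPBW,Laf,CX,MD}. Such bounds do not distinguish between the regimes of \eqref{eq:R}. For Gaussian completion with strong signals, the sharp constant is obtained in \cite{CFMY}. For i.i.d.\ additive noise, the role of Fisher information in minimax denoising is studied in \cite{MRY}. The approach of \cite{BDF} is continued in \cite{BD}. Other methods rescale rows or columns before using the singular values \cite{LDS,LR,HYFB,LZK}. In particular, \cite{LZK} applies Sinkhorn scaling to the variances, whereas we apply it to the Fisher information to build a prior.

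The closest results are Bayesian. For a known product prior, limiting errors are computed in \cite{Mio} for white noise, in \cite{BR} for rank one and a known block profile, and in \cite{GKKZ} for symmetric matrices and known inhomogeneous channels. System \eqref{eq:fp} below is the Gaussian-prior form of the fixed point equations of this literature. Here the signal is deterministic and the profile is unknown. To our knowledge, neither the extremal inequality nor \eqref{eq:main} has been obtained before.

Three ideas in the proofs come from earlier work. The replacement of a channel by a Gaussian one with the same Fisher information appears in \cite{KXZ,DAM,GKKZ}, and we prove a version for arbitrary priors. Our iterative estimator is a data-splitting form of message passing. The lower bound integrates the error over the signal-to-noise ratio, as in \cite{DM,DAM}.

\subsection{Organization of the paper}

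Section \ref{sec:main} states the results. Section \ref{sec:gauss} treats Gaussian noise with a variance profile, and Section \ref{sec:exp} compares it with exponential families. The longer proofs are in Appendix \ref{sec:proofs}.

\section{Minimax Kullback--Leibler risk in exponential families}\label{sec:main}

\subsection{Assumptions and notation}

\begin{hyp}
The family \eqref{eq:model} is fixed and non-degenerate. The link $\eta$ is smooth on an open interval, has a non-vanishing derivative, and takes values in the interior of the natural parameter space. The entries of $X$ lie in a fixed compact subinterval $K$ with non-empty interior.
\end{hyp}

The Fisher information $\iota(x)=\eta'(x)^2A''(\eta(x))$ is then smooth and positive on $K$. It equals $1/x$ for Poisson data with mean $x$, and $L/x^2$ for Gamma data with mean $x$ and shape $L$. We set
\[
\|D\|_X^2=\alpha\sum_{i,j}\iota(X_{ij})D_{ij}^2,\qquad \|D\|_\infty=\max_{i,j}|D_{ij}|.
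\]
The \emph{leverage} of a matrix is the largest diagonal entry of the orthogonal projections onto its column space and its row space.

\begin{hyp}
We have $n\le m$ and $n/m\to c\in(0,1]$. An integer $r_{\max}\ge1$ is fixed. The sequences $\alpha=\alpha_n$ and $\lambda_n$ satisfy
\[
n\lambda_n/\log n\to\infty,\qquad \delta_n:=\lambda_n\sqrt{n/\alpha}\to0.
\]
The parameter set $\MM_n$ consists of the matrices with entries in $K$, rank at most $r_{\max}$ and leverage at most $\lambda_n$.
\end{hyp}

Both assumptions are in force throughout. For denoising, they allow any leverage that is $o(n^{-1/2})$. Constants $C$ depend only on the family, $K$, $c$ and $r_{\max}$, unless stated otherwise.

\begin{defin}
For $X\in\MM_n$, let $r(X)$ be the number of singular values larger than $\sqrt{n/\alpha}\,\log n$. Put
\[
\ell(X)=\rank X-r(X),\qquad \theta(X)=\min_{\rank X'\le r(X)}\|X-X'\|_X^2 .
\]
With $R_\ell(\theta)=\RR(\theta;\ell n,\ell m)$, the Gaussian benchmark at $X$ is
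\[
\BB(X)=r(X)(n+m)+R_{\ell(X)}(\theta(X)).
\]
\end{defin}

Note that $R_0=0$, and that $R_\ell(\theta)=\ell\,\RR(\theta/\ell;n,m)$ for $\ell\ge1$.

\subsection{The exact minimax risk}

\begin{theo}\label{th:upper}
There are estimators $\hat X=\hat X_n(Y)$ such that
\[
\sup_{X\in\MM_n}\big\{\E_X\LL(X,\hat X)-\BB(X)\big\}\le o(n).
\]
\end{theo}

No spectral gap or bound on the condition number is assumed.

\begin{theo}\label{th:lower}
Fix $\vartheta>0$ and integers $r,\ell\ge0$ with $r+\ell\le r_{\max}$. Let $X^0$ be any sequence of matrices of rank $r$, with leverage $o(\lambda_n)$ and entries in a fixed compact subset of the interior of $K$. If $r\ge1$, assume that $\sigma_r(X^0)/(\sqrt{n/\alpha}\log n)\to\infty$. Let
\[
\MM_n^0=\{X\in\MM_n:\ \|X-X^0\|_\infty\le\delta_n,\ r(X)=r,\ \ell(X)=\ell,\ \theta(X)\le\vartheta n\}.
\]
Then
\[
\inf_{\hat X}\sup_{X\in\MM^0_n}\E_X\LL(X,\hat X)=r(n+m)+R_\ell(\vartheta n)+o(n).
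\]
\end{theo}

Consider one weak component. If its information is at most $\sqrt{nm}$, no estimator can guarantee a smaller risk than the cost of ignoring it. If its information is at least $(1+\varepsilon)\sqrt{nm}$, the estimator of Theorem \ref{th:upper} saves a positive fraction of that cost, whatever the component and the profile.

\begin{coro}
One has $\inf_{\hat X}\sup_{X\in\MM_n}\E_X\LL(X,\hat X)=(1+o(1))\,r_{\max}(n+m)$.
\end{coro}

\begin{proof}
By Lemma \ref{lem:R} below, $R_\ell(\theta)$ increases to $\ell(n+m)$. Apply Theorem \ref{th:upper} for the upper bound. For the lower bound, apply Theorem \ref{th:lower} with a non-zero constant matrix $X^0$ and $\ell=r_{\max}-1$, and let $\vartheta\to\infty$.
\end{proof}

\subsection{The case of rank-one shrinkage under Gamma noise}

The Gaussian risk carries over to other families, but the Gaussian form of the estimator can fail to attain it. The next statement covers the closed-form Gamma rule of \cite{BDF}.

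\begin{prop}\label{prop:svd}
Let $\alpha=1$, and let $Y_{ij}$ be Gamma distributed with shape $L$ and mean $X_{ij}=x_j\in K$. Every positive, possibly data-dependent, multiple $\hat X$ of the leading term of the singular value decomposition of $Y$ satisfies
\[
\LL(X,\hat X)\ge(1-o_{\PP}(1))\,n\,\frac{m\sum_jx_j^4}{(\sum_jx_j^2)^2}.
\]
\end{prop}

Here $\BB(X)=n+m$. The fraction is as large as we wish if $K$ is wide and a small proportion of the $x_j$ are much larger than the others.

\section{Gaussian model with a variance profile}\label{sec:gauss}

\subsection{An extremal property of white noise}

\begin{lem}\label{lem:R}
Fix real numbers $n,m>0$. For $\theta>\sqrt{nm}$, the number $\Gamma=\theta-\RR(\theta;n,m)$ is the unique solution of
\[
\theta=\varphi(\Gamma):=\tfrac14\big(\sqrt\Gamma+\sqrt{\Gamma+4n}\big)\big(\sqrt\Gamma+\sqrt{\Gamma+4m}\big).
\]
The function $\RR(\cdot;n,m)$ is non-decreasing, $1$-Lipschitz and tends to $n+m$. As $x\to\infty$,
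\begin{equation}\label{eq:area}
\int_0^x\RR(\theta;n,m)\frac{d\theta}{\theta}=n\log\frac xn+m\log\frac xm+o(1).
\end{equation}
\end{lem}

\begin{proof}
Write $\varphi(\Gamma)=xy$, where $x,y>0$ and $x-n/x=y-m/y=\sqrt\Gamma$. If $xy=\theta$, then $x^2=\theta(\theta+n)/(\theta+m)$, and $\Gamma=(x-n/x)^2$ is the fraction in \eqref{eq:R}. The arithmetic-geometric mean inequality gives
\[
\varphi'(\Gamma)=\frac{\varphi(\Gamma)}{2\sqrt\Gamma}\Big(\frac1{\sqrt{\Gamma+4n}}+\frac1{\sqrt{\Gamma+4m}}\Big)\ge1,
\]
so $0\le\RR'\le1$. The remaining claims follow from the identity, valid for $\theta\ge\sqrt{nm}$,
\[
\frac{\RR(\theta;n,m)}\theta=\frac{n+m}\theta-\frac{nm}{\theta^2}+(m-n)\Big(\frac1{\theta+m}-\frac1{\theta+n}\Big).\qedhere
\]
\end{proof}

Let $s$ and $t$ range over finite sets, which will index classes of rows and of columns. Take numbers $w_{st}\ge0$ and $\nu_s,\mu_t>0$ with $\sum\nu_s\le1$ and $\sum\mu_t\le1/c$. Take symmetric $\ell\times\ell$ matrices $a_s,b_t\succeq0$ and $\kappa_s,\kappa_t'\succ0$. Consider the following system in the unknowns $p_s,p'_t\succeq0$:
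\begin{equation}\label{eq:fp}
\begin{aligned}
q_s&=\kappa_s+\sum_tw_{st}\mu_tp'_t,& p_s&=a_s(a_s+q_s^{-1})^{-1}a_s,\\
q'_t&=\kappa'_t+\sum_sw_{st}\nu_sp_s,& p'_t&=b_t(b_t+q_t'^{-1})^{-1}b_t.
\end{aligned}
\end{equation}
The underlying map is continuous, non-decreasing for $\preceq$, and bounded by $(a,b)$. Its iterates from zero therefore converge to a solution, which we call the \emph{minimal solution}. Define
\[
\mathcal E(p,p')=\sum_{s,t}w_{st}\nu_s\mu_t\tr(p_sp'_t)+\sum_s\nu_s\tr(\kappa_sp_s)+\sum_t\mu_t\tr(\kappa'_tp'_t).
\]
In the model of the next subsection, $\mathcal E(a,b)$ is the information in the signal and $\mathcal E(p,p')$ is the part that is recovered.

\begin{prop}\label{prop:ineq}
Every solution of \eqref{eq:fp} satisfies
\[
\mathcal E(a,b)-\mathcal E(p,p')\le\RR\big(\mathcal E(a,b);\ell,\ell/c\big).
\]
\end{prop}

\begin{proof}
Take independent vectors $\tilde u_s\sim N(0,a_s+q_s^{-1})$ and $\tilde v_t\sim N(0,b_t+q_t'^{-1})$. Put $\hat u_s=a_s(a_s+q_s^{-1})^{-1}\tilde u_s$, and define $\hat v_t$ in the same way. Then
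\[
\E\hat u_s\tilde u_s^\top=a_s,\qquad \E\hat u_s\hat u_s^\top=p_s,\qquad \E(\tilde u_s-\hat u_s)\tilde u_s^\top=q_s^{-1},
\]
and likewise for $v$. For families of vectors $x=(x_s)$ and $y=(y_t)$, let
\[
\Phi(x,y)=\Big(\big(\sqrt{w_{st}\nu_s\mu_t}\;x_s^\top y_t\big)_{s,t},\ \big(\sqrt{\nu_s}\,\kappa_s^{1/2}x_s\big)_s,\ \big(\sqrt{\mu_t}\,\kappa_t'^{1/2}y_t\big)_t\Big).
\]
View $\Phi_0=\Phi(\hat u,\hat v)$, $\Phi_1=\Phi(\tilde u,\hat v)$ and $\Phi_2=\Phi(\hat u,\tilde v)$ as elements of $L^2$. By independence,
\[
\|\Phi_0\|^2=\mathcal E(p,p')=:\Gamma,\qquad \langle\Phi_1,\Phi_2\rangle=\mathcal E(a,b),
\]
\[
\langle\Phi_1,\Phi_1-\Phi_0\rangle=\sum_s\nu_s\tr(q_sq_s^{-1})\le\ell,\qquad \langle\Phi_2,\Phi_2-\Phi_0\rangle\le\ell/c .
\]
Thus $\|\Phi_1\|^2\le\ell+\sqrt\Gamma\|\Phi_1\|$, which gives $2\|\Phi_1\|\le\sqrt\Gamma+\sqrt{\Gamma+4\ell}$. The same holds for $\Phi_2$ with $\ell/c$ in place of $\ell$. Hence
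\[
\mathcal E(a,b)\le\|\Phi_1\|\,\|\Phi_2\|\le\varphi(\Gamma),
\]
where $\varphi$ has parameters $(\ell,\ell/c)$. If $\mathcal E(a,b)>\ell/\sqrt c$, we conclude by Lemma \ref{lem:R}. Otherwise the claim only says that $\Gamma\ge0$.
\end{proof}

\subsection{An estimator that reaches the fixed point}

Let $I_s$ and $J_t$ be disjoint classes of rows and of columns. Let $u_i,v_j\in\R^\ell$ be the rows of random matrices $U,V$. For $i\in I_s$ and $j\in J_t$, we observe
\begin{equation}\label{eq:block}
G_{ij}=\sqrt{w_{st}/n}\;u_i^\top v_j+Z_{ij},\qquad y_i=\kappa_s^{1/2}u_i+z_i,\qquad y'_j=\kappa_t'^{1/2}v_j+z'_j .
\end{equation}
Here and below, the letters $Z$ and $z$ denote independent standard Gaussian noise.

\begin{prop}\label{prop:split}
Suppose that $|I_s|/n\to\nu_s>0$ and $|J_t|/n\to\mu_t>0$. The known parameters $w,\kappa,\kappa'$ may depend on $n$, provided they converge to values as in \eqref{eq:fp}. Suppose that the class averages of $u_iu_i^\top$ and $v_jv_j^\top$ converge in $L^2$ to $a_s$ and $b_t$. Let $(p,p')$ be the minimal solution.

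There are estimators for which the averages over $I_s$ of $\hat u_i\hat u_i^\top$ and of $\hat u_iu_i^\top$ converge to $p_s$ in $L^1$, and similarly for $\hat v_j$ and $p'_t$. Their error
\[
\sum_{i,j}\frac{w_{st}}n(\hat u_i^\top\hat v_j-u_i^\top v_j)^2+\sum_i|\kappa_s^{1/2}(\hat u_i-u_i)|^2+\sum_j|\kappa_t'^{1/2}(\hat v_j-v_j)|^2
\]
has expectation at most $R_\ell(n\mathcal E(a,b))+o(n)$.
\end{prop}

\subsection{Arbitrary priors and strong components}

We next remove the side observations $y_i,y'_j$ and the knowledge of $a_s,b_t$. This is easier for mutual information than for risks. We use three facts.

\begin{description}
\item[(I1)] The map $\tau\mapsto I(\xi;\sqrt\tau\xi+Z\mid S)$ is concave. Its derivative is half the minimum mean squared error for $\xi$ given $(\sqrt\tau\xi+Z,S)$ \cite{GSV}. Here $\E|\xi|^2<\infty$ and $Z$ is independent of $(\xi,S)$.
\item[(I2)] If $S$ and $G$ are independent given $\xi$, then $I(\xi;G)-I(\xi;S)\le I(\xi;G\mid S)\le I(\xi;G)$.
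\item[(I3)] If $|\xi|,|\xi'|\le M$, then $|I(\xi;\xi+Z)-I(\xi';\xi'+Z)|\le2M\,\E|\xi-\xi'|$.
\end{description}
Fact (I2) follows from the chain rule. For (I3), note that $I(\xi;\xi+Z)$ is the minimum, over probability measures $\Pi$ on the ball of radius $M$, of
\[
\E\Big[\tfrac12|\xi|^2-\log\int e^{\langle\xi+Z,x\rangle-|x|^2/2}\,\Pi(dx)\Big],
\]
and that the bracket is $2M$-Lipschitz in $\xi$ on that ball.

\begin{lem}\label{lem:blocks}
Let $X^1\in\MM_n$ and $w_{ij}=\iota(X^1_{ij})$. For every $\gamma>0$, the rows and columns can be split into at most $C_\gamma$ classes so that $|w_{ij}/\tilde w_{ij}-1|\le\gamma$ for a matrix $\tilde w$ that is constant on blocks.
\end{lem}

\begin{proof}
Among the rows of $X^1$, choose a basis of the row space with maximal volume. By Cramer's rule, all rows have coordinates in $[-1,1]$ in this basis. So $X^1_{ij}$ is the inner product of two bounded vectors of $\R^{r_{\max}}$, indexed by $i$ and by $j$. Round these vectors to a fine grid.
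\end{proof}

For $U_0\in\R^{n\times r}$ and $V_0\in\R^{m\times r}$ with orthonormal columns, the tangent space to the matrices of rank $r$ is
\[
T=\{FV_0^\top+U_0H^\top:\ F\in\R^{n\times r},\ H\in\R^{m\times r}\}.
\]
We write $\dist_w$ for the distance in the norm $(\sum w_{ij}D_{ij}^2)^{1/2}$. The symbol $\circ$ denotes the entrywise product, and $\sqrt w$ the entrywise square root.

\begin{prop}\label{prop:gauss}
Fix $M>0$, $\varepsilon\in(0,1/2)$ and $r+\ell\le r_{\max}$, and let $w$ be as in Lemma \ref{lem:blocks}. Let $D$ be a random matrix with finitely many values, all in $T+\{\rank\le\ell\}$ and of Frobenius norm at most $M\sqrt n$. Put $g(\tau)=I(D;\sqrt{\tau w}\circ D+Z)$. Then
\[
g(1)-g(1-\varepsilon)\le\frac{\varepsilon}{2(1-\varepsilon)}\,\E\big[r(n+m)+R_\ell(\dist_w(D,T)^2)\big]+o(n),
\]
uniformly in $X^1$, $T$ and the law of $D$.
\end{prop}

\section{Comparing exponential families with Gaussian noise}\label{sec:exp}

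\begin{lem}\label{lem:one}
Let $\xi$ be a random variable in a subinterval of $K$ of small length $\delta$, let $x$ be a point of this subinterval, and let $y\sim q(\cdot;\xi)$. Each of the quantities
\[
\E\kl(\xi,\E\xi),\qquad I(\xi;y),\qquad \tfrac12\iota(x)\,\E\var(\xi\mid y)
\]
equals $(1+O(\delta))\,\iota(x)\var(\xi)/2$, uniformly in the law of $\xi$.
\end{lem}

\begin{proof}
The first claim is Taylor's formula. Let $\bar x=\E\xi$. The difference $\E\kl(\xi,\bar x)-I(\xi;y)$ is the KL divergence of the law of $y$ with respect to $q(\cdot;\bar x)$, so it is at most their $\chi^2$ divergence. Near $\bar x$, the map $x'\mapsto q(\cdot;x')/q(\cdot;\bar x)$ has a uniformly bounded second derivative in $L^2(q(\cdot;\bar x))$. The linear term of its expansion vanishes when we average over $\xi$. Hence the $\chi^2$ divergence is at most $C\var(\xi)^2\le C\delta^2\var(\xi)$. Finally, Pinsker's inequality gives $\var(\E[\xi\mid y])\le\delta^2I(\xi;y)/2$.
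\end{proof}

For $\beta\in[0,1]$, let $Y^\beta$ be obtained from $Y$ by keeping each observed entry with probability $\beta$. We couple these arrays so that they are nested. Let $Y^\beta_{-ij}$ be $Y^\beta$ without position $(i,j)$. Mutual information is affine in the sampling probability of each entry. So, for any $G$ independent of the data given $X$,
\begin{equation}\label{eq:exit}
\frac{d}{d\beta}I(X;Y^\beta,G)=\alpha\sum_{i,j}I(X_{ij};Y_{ij}\mid Y^\beta_{-ij},G).
\end{equation}
On the right, $Y_{ij}$ is the variable in \eqref{eq:model}, whether or not it was sampled.

\begin{prop}\label{prop:transfer}
Let $X$ be any random element of $K^{n\times m}$ such that $\|X-X^1\|_\infty\le\delta$, where $X^1\in K^{n\times m}$ is deterministic and $\delta$ is small. Put
\[
G^\tau_{ij}=\sqrt{\tau\alpha\,\iota(X^1_{ij})}\,X_{ij}+Z_{ij},\qquad J(\beta,\tau)=I(X;Y^\beta,G^\tau),\qquad g(\tau)=J(0,\tau).
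\]
Then $g(\tau+(1-C\delta)\beta)\le J(\beta,\tau)\le g(\tau+(1+C\delta)\beta)$.
\end{prop}

\begin{proof}
By (I1), $\partial_\tau J=\frac\alpha2\sum\iota(X^1_{ij})\E\var(X_{ij}\mid Y^\beta,G^\tau)$. Apply Lemma \ref{lem:one} to the law of $X_{ij}$ given $(Y^\beta_{-ij},G^\tau)$. Together with \eqref{eq:exit}, this yields
\[
(1-C\delta)\,\partial_\tau J\le\partial_\beta J\le(1+C\delta)\,\partial_\tau J .
\]
Integrate along the lines on which $\tau+(1\pm C\delta)\beta$ is constant.
\end{proof}

The required closeness in the sup norm is provided by a preliminary estimator.

\begin{prop}\label{prop:pilot}
There is an estimator $\bar X\in\MM_n$ based on $Y^{1/2}$ such that, for large $n$ and all $X\in\MM_n$, with probability at least $1-n^{-10}$,
\[
\|\bar X-X\|_F^2\le Cn/\alpha,\qquad \|\bar X-X\|_\infty\le C\delta_n .
\]
The same holds, with a constant $C_\rho$, for an estimator based on $X+\rho\alpha^{-1/2}Z$, where $\rho>0$ is fixed.
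\end{prop}

\appendix
\section{Proof of the main results}\label{sec:proofs}

We use the following covering bound \cite[Lemma 3.1]{CP}. The $n'\times m'$ matrices of rank at most $k$ and Frobenius norm at most $1$ can be covered by $(C/\gamma)^{Ck(n'+m')}$ balls of radius $\gamma\le1$.

\subsection{Proof of Proposition \ref{prop:split}}

Fix integers $d<N$. Split the rows into $N$ folds, each containing a fraction $1/N$ of every class, up to rounding. Do the same for the columns. Apply an independent uniform rotation within each class. This preserves the model \eqref{eq:block}, the class averages and the error. After it, the average of $u_iu_i^\top$ over the part of $I_s$ in any fold tends to $a_s$ in probability, and similarly for columns.

Let $(p^k,p'^k)$ be the $k$-th iterate from zero of \eqref{eq:fp}, with $w$ replaced by $(1-d/N)w$. We prove the following statement by induction on $k\le d$.

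\begin{quote}
After any deletion of at most $d-k$ folds, the remaining $u_i,v_j$ have estimators that use only the remaining rows and columns and have this property. In each remaining fold, the class averages of $\hat u_i\hat u_i^\top$ and $\hat u_iu_i^\top$ tend to $p_s^k$ in probability, and those of $\hat v_j\hat v_j^\top$ and $\hat v_jv_j^\top$ tend to $p_t'^k$.
\end{quote}

For $k=0$, take zero. Let $k\ge1$, and consider a remaining fold of rows. Delete it as well, and let $\hat v_j$ be the estimators given by the induction hypothesis. Choose exactly $N-d$ of the remaining column folds. For $i\in I_s$ in the fold under consideration, put
\[
h_i=\kappa_s^{1/2}y_i+\sum_j\sqrt{w_{st}/n}\;G_{ij}\hat v_j,
\]
where $j$ runs over the chosen folds. Given $U,V$ and the $\hat v_j$, the $h_i$ are independent Gaussian vectors, with mean and covariance
\[
\Big(\kappa_s+\frac1n\sum_jw_{st}\hat v_jv_j^\top\Big)u_i
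\qquad\text{and}\qquad
\kappa_s+\frac1n\sum_jw_{st}\hat v_j\hat v_j^\top .
\]
Both matrices tend to $q=\kappa_s+(1-d/N)\sum_tw_{st}\mu_tp_t'^{k-1}$. Set $\hat u_i=a_s(a_s+q^{-1})^{-1}q^{-1}h_i$. By the law of large numbers, both required averages tend to $a_s(a_s+q^{-1})^{-1}a_s=p_s^k$. Columns are treated in the same way, which completes the induction.

Take $k=d$. As $N\to\infty$ and then $d\to\infty$, the iterates tend to the minimal solution. A diagonal choice of $d$ and $N$ therefore gives convergence in probability to $(p,p')$. Projecting $\hat U$ and $\hat V$ onto a ball whose radius is a large multiple of $\sqrt n$ makes the averages and the normalized error uniformly integrable. Expanding the squares shows that the expected error, divided by $n$, tends to $\mathcal E(a,b)-\mathcal E(p,p')$. We conclude by Proposition \ref{prop:ineq} and the homogeneity of $\RR$. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}

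Constants may depend on $M$. Fix $\gamma>0$. It suffices to show that every sequence of instances has a subsequence along which the bound holds with an additional error $C\gamma n$. By (I3) and Lemma \ref{lem:R}, we may therefore replace $w$ by the matrix $\tilde w$ of Lemma \ref{lem:blocks}, and move $D$ by $C\gamma\sqrt n$ in Frobenius norm. Pass to a subsequence along which the number of classes is constant, and their proportions and the values of $\tilde w$ converge.

\emph{Choice of coordinates.} Rotations within classes preserve the model. We may thus assume that $U_0$ and $V_0$ have at most $r$ non-zero rows in each class. Call an index \emph{exceptional} if it labels one of these rows or belongs to a class of vanishing proportion, and \emph{regular} otherwise. There are $o(n)$ exceptional indices. Let $I_s$ and $J_t$ be the non-empty classes of regular indices.

The matrix $(I-U_0U_0^\top)D(I-V_0V_0^\top)$ has rank at most $\ell$. So we can write
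\[
D=FV_0^\top+U_0H^\top+UV^\top/\sqrt n,\qquad \|U\|_F^2+\|V\|_F^2\le Cn,
\]
where $U,V$ have $\ell$ columns. We split $D$ into a \emph{core} (both indices regular), two \emph{borders} (one index regular) and a \emph{corner}. Elements of $T$ vanish on the core.

\emph{Rounding.} Round the exceptional rows of $U$ and $V$, taken together, to a $\gamma\sqrt n$-net. Write the restriction of $U$ to $I_s$ as $|I_s|^{1/2}O_sa_s^{1/2}$, where $O_s$ has orthonormal columns. Round $a_s^{1/2}$ to a finite $\gamma$-net of positive semidefinite matrices, keeping $O_s$. Do the same for $V$, obtaining matrices $b_t$. Recompute the core and the borders from these factors. The corner has rank at most $2r+\ell$, and we round it separately to a $\gamma\sqrt n$-net. These operations move $D$ by at most $C\gamma\sqrt n$, and the rounded quantities take $e^{o(n)}$ values.

\emph{Side information.} Let $S$ consist of the rounded quantities and of $\sqrt\gamma\,U+Z'$ and $\sqrt\gamma\,V+Z''$. By (I1), its mutual information with the unknowns is at most $C\gamma n+o(n)$. Put $\tau=1-\varepsilon$. Let $e_n$ be the minimum mean squared error for $\sqrt{\tau\tilde w}\circ D$ given $S$ and $\sqrt{\tau\tilde w}\circ D+Z$. By (I1) and (I2),
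\begin{equation}\label{eq:side}
g(1)-g(1-\varepsilon)\le\frac{\varepsilon}{2\tau}\,e_n+C\gamma n+o(n).
\end{equation}

\emph{Bound on $e_n$.} The corner is known from $S$. For $i\in I_s$, the border part of row $i$ of $\sqrt{\tau\tilde w}\circ D$ has the form $B_sf_i+V_su_i$, where $f_i$ is row $i$ of $F$. The matrices $B_s$ and $V_s$ are the exceptional rows of $V_0$ and of $V/\sqrt n$, multiplied by the weights $\sqrt{\tau\tilde w_{ij}}$. They are known from $S$. Let $P_s$ be the orthogonal projection onto the range of $B_s$.

We estimate the $P_s$-component of this vector by the corresponding component of the data, at an expected cost of $r$. The other component is $(I-P_s)V_su_i$. Its noisy observation, combined with $\sqrt\gamma\,u_i+z_i'$, yields an observation $y_i$ as in \eqref{eq:block} with
\[
\kappa_s=V_s^\top(I-P_s)V_s+\gamma I .
\]
The other border is treated in the same way. Together with the core, this is the model \eqref{eq:block} with weights $\tau\tilde w$. The error in Proposition \ref{prop:split} dominates the error on the core and on the remaining components of the borders.

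Condition on the rounded quantities. The parameters of \eqref{eq:block} are then fixed and stay in a compact set on which $\kappa_s,\kappa_t'\succeq\gamma I$. By extracting subsequences, we see that Proposition \ref{prop:split} applies uniformly. The core and the remaining border components are orthogonal to $\sqrt{\tau\tilde w}\circ T$, so
\[
n\mathcal E(a,b)\le\dist_{\tilde w}(D,T)^2+C\gamma n+o(n).
\]
Therefore $e_n\le r(n+m)+\E R_\ell(\dist_{\tilde w}(D,T)^2)+C\gamma n+o(n)$. Inserting this in \eqref{eq:side} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:pilot}}

\emph{Least squares on a finite set.} Let a vector $x$ with entries in $K$ be observed through \eqref{eq:model} at rate $\alpha/2$. The mean function $\psi=A'(\eta(\cdot))$ is bi-Lipschitz on $K$. For $x'$ with entries in $K$, let
\[
Q(x')=\sum_{k\text{ observed}}\big\{(y_k-\psi(x'_k))^2-(y_k-\psi(x_k))^2\big\}.
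\]
The expectation of $Q(x')$ is of order $\alpha|x'-x|^2$. For $p\ge2$, the contribution of index $k$ has $p$-th absolute moment at most $\alpha C^pp!\,(x_k'-x_k)^2$. Bernstein's inequality gives
\[
\PP\big(Q(x')\le\alpha|x'-x|^2/C\big)\le e^{-\alpha|x'-x|^2/C},\qquad
\PP\big(Q(x')\ge C\alpha|x'-x|^2+C\log n\big)\le n^{-13}.
\]
For the Gaussian observation, the same bounds hold for $\alpha$ times the ordinary least squares criterion, with constants depending on $\rho$.

Let $d\ge\log n$ and $\Delta^2=C_0d/\alpha$. Suppose that a finite set $\NN$ of candidates has at most $e^{dk^2}$ points within distance $k\Delta$ of $x$, for every integer $k\ge1$. If $C_0$ is large, a union bound over these shells shows that the minimizer $\hat x$ of $Q$ on $\NN$ satisfies
\begin{equation}\label{eq:ls}
|\hat x-x|^2\le C\big(\dist(x,\NN)^2+d/\alpha\big)
\end{equation}
with probability at least $1-n^{-12}$.

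\emph{The whole matrix.} Let $\NN$ be a maximal $\Delta$-separated subset of $\MM_n$. The covering bound allows $d=Cn$. We obtain an estimator of rank at most $r_{\max}$ with squared Frobenius error at most $Cn/\alpha$. The same argument applies when one row or column is deleted.

\emph{One row.} Let $P$ be the projection onto the column space of $X$. From $PX=X$ and $\sum_kP_{ik}^2=P_{ii}\le\lambda_n$, row $i$ is a combination of the other rows whose coefficients have norm at most $2\sqrt{\lambda_n}$. It is therefore within $C\sqrt{\lambda_nn/\alpha}$ of the row space of the estimator computed without row $i$. This space is independent of the data in row $i$.

Take a $1$-net of the ball of radius $C\sqrt m$ in this space, and clip its entries to $K$. The resulting set has at most $n^C$ points. By \eqref{eq:ls} with $d=C\log n$, we estimate row $i$ with error at most $C\sqrt{\lambda_nn/\alpha}$. The same holds for every column.

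\emph{One entry.} Let $\bar X$ be an element of $\MM_n$ that is within the above error bounds of the matrix estimate and of all row and column estimates. If there is none, choose it arbitrarily. With probability at least $1-n^{-10}$, the matrix $X$ itself is such an element. Put $D=X-\bar X$, and let $\bar P$ project onto the row space of $\bar X$. Since $(I-P)D(I-\bar P)=0$, we have $D=PD+D\bar P-PD\bar P$. Hence
\[
|D_{ij}|\le\sqrt{\lambda_n}\,\big(|D_{\cdot j}|+|D_{i\cdot}|\big)+\lambda_n\|D\|_F\le C\delta_n .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th:upper}}

\begin{lem}\label{lem:curv}
Let $X^0=U_0\Sigma V_0^\top$ have rank $r\ge1$ and tangent space $T$. If $\|D\|_F\le\sigma_r(X^0)/2$ and $\rank(X^0+D)\le r+\ell$, then $D$ is within Frobenius distance $2\|D\|_F^2/\sigma_r(X^0)$ of $T+\{\rank\le\ell\}$.
\end{lem}

\begin{proof}
Write $D$ in blocks, in orthonormal bases that extend $U_0$ and $V_0$. Then $T=\{D_{22}=0\}$, and the Schur complement $D_{22}-D_{21}(\Sigma+D_{11})^{-1}D_{12}$ has rank at most $\ell$.
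\end{proof}

\emph{Step 1: reduction to Bayes risks.} Partition $K^{n\times m}$ into cubes of side at most $n^{-10}$. In each cube that meets $\MM_n$, choose a point of $\MM_n$ that minimizes $\BB$ up to an additive $1$. This gives a set $\MM_n'$ with $\log|\MM'_n|\le Cn^2\log n$. Within a cube, the laws of the data are $O(n^{-9})$ apart in total variation. So the risk of any $K^{n\times m}$-valued estimator varies by $o(1)$ within a cube, and it suffices to prove the theorem on $\MM'_n$.

Randomization is harmless: averaging $\eta(\hat X_{ij})$ over it decreases the loss, by convexity of $A$. By the minimax theorem for a finite parameter set, it remains to show that, for every sequence of priors on $\MM_n'$, the Bayes risk $B_n$ satisfies
\begin{equation}\label{eq:bayes}
B_n\le\E\BB(X)+o(n).
\end{equation}
We may pass to subsequences freely. Fix $\varepsilon\in(0,1/2)$, a large $\rho$ and a small $\gamma>0$.

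\emph{Step 2: from risk to information.} Let $\beta\in[1/2,1]$ and fix $(i,j)$. Let $\mathcal D$ consist of $Y^\beta_{-ij}$ and its subsample $Y^{1/2}_{-ij}$. Compute $\bar X$ from this subsample, treating $(i,j)$ as missing. That entry is missing from $Y^{1/2}$ with probability at least $1/2$. So the event $E=\{|\bar X_{ij}-X_{ij}|\le C\delta_n\}$ has probability at least $1-2n^{-10}$.

Estimate $X_{ij}$ by $\hat X_{ij}=\E[X_{ij}\mid\mathcal D,E]$, which is a function of $\mathcal D$. Since $\mathbf 1_E$ is a function of $(X_{ij},\mathcal D)$, Lemma \ref{lem:one} and (I2) give
\[
\E\kl(X_{ij},\hat X_{ij})\le(1+C\delta_n)\,I(X_{ij};Y_{ij}\mid Y^\beta_{-ij})+Cn^{-10}.
\]
Sum over $(i,j)$, use \eqref{eq:exit}, and average over $\beta\in[1-\varepsilon,1]$. We obtain
\begin{equation}\label{eq:step2}
B_n\le\frac{2+o(1)}\varepsilon\,I(X;Y\mid Y^{1-\varepsilon})+o(1).
\end{equation}

\emph{Step 3: localization.} Along a subsequence, the law of $(\sigma_k(X)\sqrt{\alpha/n})_{k\le r_{\max}}$ converges on the compact set $[0,\infty]^{r_{\max}}$. There are therefore a constant $M$ and a sequence $M_n\to\infty$, with $M_n\le\log n$, such that with probability at least $1-\gamma$ no coordinate lies in $[M,M_n]$. Call this the gap event. Let $r'$ be the number of coordinates larger than $M$, and let $\ell'=\rank X-r'$.

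Let $X^1$ be the estimator of Proposition \ref{prop:pilot} based on $X+\rho\alpha^{-1/2}Z$. Define $S$ to consist of this Gaussian observation and the following discrete variables: the pair $(r',\ell')$, the indicator of the gap event, the indicator that the error bounds for $X^1$ fail, and $X$ itself when they fail. The discrete part has entropy $O(1)$. By (I1) and Proposition \ref{prop:pilot},
\[
I(X;S\mid Y^{1-\varepsilon})\le\frac\alpha{2\rho^2}\E\big\|X-\E[X\mid Y^{1-\varepsilon}]\big\|_F^2+O(1)\le\frac{Cn}{\rho^2}+O(1).
\]
The chain rule now gives
\begin{equation}\label{eq:step3}
I(X;Y\mid Y^{1-\varepsilon})\le I(X;Y\mid S)-I(X;Y^{1-\varepsilon}\mid S)+Cn/\rho^2+O(1).
\end{equation}

\emph{Step 4: the Gaussian bound.} Condition on a value of $S$. If it reveals $X$, both information terms on the right of \eqref{eq:step3} vanish. Otherwise $\|X-X^1\|_\infty\le C_\rho\delta_n$ and $\alpha\|X-X^1\|_F^2\le C_\rho n$. Proposition \ref{prop:transfer} applies to the conditional prior, and $g'\le C_\rho n$ by (I1). The difference of the two terms is thus at most $g(1)-g(1-\varepsilon)+o(n)$. Off the gap event, we bound it by $C_\rho n$.

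On the gap event, let $X^0$ be a best approximation of $X^1$ of rank $r'$, and let $T$ be its tangent space, with $T=\{0\}$ if $r'=0$. Put $D=\sqrt\alpha(X-X^0)$ and $w=\iota(X^1)$. Then $\|D\|_F\le C_{\rho,M}\sqrt n$. If $r'\ge1$, we also have $\sigma_{r'}(\sqrt\alpha X^0)\ge(M_n-C_\rho)\sqrt n$. By Lemma \ref{lem:curv}, $D$ is within $o(\sqrt n)$ of $T+\{\rank\le\ell'\}$.

Let $X'$ minimize $\|X-X'\|_X^2$ over the matrices of rank at most $r'$, and call the minimum $\theta'$. We have $\theta'=O(n)$. The same lemma shows that $\sqrt\alpha(X'-X^0)$ is within $o(\sqrt n)$ of $T$, so $\dist_w(D,T)^2\le\theta'+o(n)$. By (I3) and Proposition \ref{prop:gauss},
\[
g(1)-g(1-\varepsilon)\le\frac\varepsilon{2(1-\varepsilon)}\,\E\big[r'(n+m)+R_{\ell'}(\theta')\bigm|S\big]+o(n),
\]
uniformly in $S$. If $r'=r(X)$, the bracket equals $\BB(X)$. Otherwise $r'>r(X)$ and $\theta(X)\ge M_n^2n/C$. In that case $\BB(X)=(n+m)\rank X-o(n)$, so the bracket is at most $\BB(X)+o(n)$.

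Combining this with \eqref{eq:step2} and \eqref{eq:step3} gives
\[
B_n\le\frac{\E\BB(X)}{1-\varepsilon}+\frac{Cn}{\varepsilon\rho^2}+\frac{C_\rho\gamma n}\varepsilon+o(n).
\]
Let $\gamma\to0$, then $\rho\to\infty$, then $\varepsilon\to0$. Since $\BB\le Cn$, this proves \eqref{eq:bayes}. \qed

\subsection{Proof of Theorem \ref{th:lower}}

The upper bound follows from Theorem \ref{th:upper}, because $R_\ell$ is non-decreasing. For the lower bound, fix small $\varepsilon,\gamma>0$ and a large $\rho$. Constants may depend on $\vartheta$. When $r=0$ or $\ell=0$, the corresponding terms below are omitted.

\emph{Step 1: the prior.} Write $X^0=U_0\Sigma V_0^\top$, and apply Lemma \ref{lem:blocks} to $w=\iota(X^0)$. Along a subsequence, we may assume that the values $\tilde w_{st}$ are fixed and that the class sizes divided by $n$ converge to $\nu_s$ and $\mu_t$. Keep the classes with positive limits, so that $\sum\nu_s=1$ and $\sum\mu_t=1/c$.

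A matrix with positive entries can be scaled by positive diagonal matrices to have any positive row and column sums with equal totals \cite{Sin}. With $\vartheta'=(1-2\gamma)\vartheta$, this gives numbers $a_s,b_t>0$ such that
\begin{equation}\label{eq:sink}
a_s\sum_t\tilde w_{st}\mu_tb_t=\vartheta'/\ell\quad\text{for all }s,\qquad
b_t\sum_s\tilde w_{st}\nu_sa_s=c\vartheta'/\ell\quad\text{for all }t.
\end{equation}
Since $\tilde w$ is bounded above and below, these numbers can be taken in $[1/C,C]$.

Draw independently $u_i\sim N(0,a_sI_\ell)$ and $v_j\sim N(0,b_tI_\ell)$ in the classes that were kept, and set them to zero elsewhere. Let $F$ and $H$ have independent $N(0,\rho^2)$ entries. Define
\[
D=FV_0^\top+U_0H^\top+UV^\top/\sqrt n,
\]
\[
X=\big(U_0+\alpha^{-1/2}F\Sigma^{-1}\big)\Sigma\big(V_0+\alpha^{-1/2}H\Sigma^{-1}\big)^\top+UV^\top/\sqrt{n\alpha}.
\]
The following properties hold on an event $\Omega$ whose probability tends to one.
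\begin{itemize}
\item The matrices $F,H,U,V$ have Frobenius norms $O(\sqrt n)$ and row norms $O(\sqrt{\log n})$. Hence $\|D\|_F\le C_\rho\sqrt n$, $\|\sqrt\alpha(X-X^0)-D\|_F=o(\sqrt n)$ and $\|X-X^0\|_\infty=o(\delta_n)$. Weyl's inequality gives $r(X)=r$.
\item The matrix $[\,U_0+\alpha^{-1/2}F\Sigma^{-1},\ U/\sqrt n\,]$ has singular values bounded below, and its squared row norms are $o(\lambda_n)$. The same holds on the other side. So $X$ has rank $r+\ell$ and leverage at most $\lambda_n$.
\item By \eqref{eq:sink}, $\theta(X)\le\|UV^\top/\sqrt{n\alpha}\|_X^2\le(1+\gamma+o(1))\vartheta'n\le\vartheta n$.
\end{itemize}
Thus $X\in\MM_n^0$ on $\Omega$. Our prior is the law of $X$ given $\Omega$, and $B_n$ denotes its Bayes risk.

\emph{Step 2: from risk to information.} Clipping an estimator to $[X^0_{ij}-\delta_n,X^0_{ij}+\delta_n]$ decreases its loss. After clipping, the loss is $(1+o(1))\|\hat X-X\|_{X^0}^2$. Use (I1) and Proposition \ref{prop:transfer} with $X^1=X^0$. Since $g'\le C_\rho n$, they give
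\[
B_n\ge(2-o(1))\,\partial_\tau J(1,0)\ge\frac{2-o(1)}\varepsilon\big(J(1,\varepsilon)-J(1,0)\big)\ge\frac2\varepsilon\big(g(1+\varepsilon)-g(1)\big)-o(n).
\]
Let $\tilde G^\tau=\sqrt{\tau\tilde w}\circ D+Z$ and $\tilde g(\tau)=I(D;\tilde G^\tau)$, without conditioning on $\Omega$. By (I1) and (I2), this conditioning changes the information by $o(n)$, since $\E\|D\|_F^2\mathbf 1_{\Omega^c}=o(n)$. Together with (I3), this yields
\begin{equation}\label{eq:low}
B_n\ge\frac2\varepsilon\big(\tilde g(1+\varepsilon)-\tilde g(1)\big)-\frac{C_\rho\gamma n}\varepsilon-o(n).
\end{equation}
By the chain rule,
\[
\tilde g(\tau)=I(F,H;\tilde G^\tau)+g_0(\tau),\qquad g_0(\tau)=I\big(U,V;\sqrt{\tau\tilde w/n}\circ UV^\top+Z\big).
\]

\emph{Step 3: the strong components.} The matrix $\sqrt{\tilde w}\circ(FV_0^\top+U_0H^\top)$ is Gaussian. Its covariance $\Lambda$ has $r(n+m-r)$ non-zero eigenvalues, all at least $\rho^2/C$. The rest of $\tilde G^\tau$ is independent of it and has uncorrelated entries of variance $1+O(1/n)$.

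For a Gaussian input, Gaussian noise minimizes the information among noises with a given covariance. In the other direction, revealing $U,V$ can only increase it. Hence $I(F,H;\tilde G^\tau)=\frac12\log\det(I+\tau\Lambda)+O(1)$ for $\tau\le2$. Between $\tau=1$ and $\tau=1+\varepsilon$, this term increases by at least
\begin{equation}\label{eq:strong}
\frac{r(n+m)}2\log\Big(1+\frac{\varepsilon\rho^2}{C+\rho^2}\Big)-O(1).
\end{equation}

\emph{Step 4: the weak components.} We claim that, for every $\tau\ge0$,
\begin{equation}\label{eq:weak}
\frac{g_0(\tau)}n\to\Psi(\tau):=\frac12\int_0^{\tau\vartheta'}\RR(x;\ell,\ell/c)\,\frac{dx}x .
\end{equation}
Add side observations $S$ as in \eqref{eq:block}, with $\kappa_s=(\zeta/a_s)I_\ell$ and $\kappa'_t=(\zeta/b_t)I_\ell$ for a small $\zeta>0$. They carry information at most $C\zeta n$. By (I1) and Proposition \ref{prop:split} with weights $\tau\tilde w$, the derivative in $\tau$ of the information given $S$ is at most
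\[
\frac n{2\tau}\RR(\tau\vartheta'+C\zeta;\ell,\ell/c)+o(n).
\]
It is also at most $Cn$. Integrate, use (I2), and let $\zeta\to0$. For $0\le\tau_1\le\tau_2$, we get
\begin{equation}\label{eq:incr}
\limsup_{n\to\infty}\frac{g_0(\tau_2)-g_0(\tau_1)}n\le\Psi(\tau_2)-\Psi(\tau_1).
\end{equation}
Taking $\tau_1=0$ gives the upper bound in \eqref{eq:weak}.

Now let $\tau_2$ be large and put $\Theta=\tau_2\vartheta'/\ell$. By \eqref{eq:sink}, the iterates of \eqref{eq:fp} from zero have the form $p_s=\pi a_sI_\ell$ and $p'_t=\pi'b_tI_\ell$. So does the minimal solution, with
\[
\frac\pi{1-\pi}=\zeta+\Theta\pi',\qquad \frac{\pi'}{1-\pi'}=\zeta+c\Theta\pi .
\]
The positive number $\pi_0=\min(\pi,\pi')$ satisfies $\pi_0/(1-\pi_0)\ge c\Theta\pi_0$, so $\pi_0\ge1-1/(c\Theta)$.

By Proposition \ref{prop:split}, in each class the coordinates of $U$ can be estimated with limiting relative mean squared error $1-\pi\le1/(\Theta\pi_0)$. For $V$, this error is at most $1/(c\Theta\pi_0)$. The coordinates are independent and Gaussian, so the rate-distortion bound gives
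\[
\liminf_{n\to\infty}\frac{g_0(\tau_2)}n+C\zeta\ge\frac\ell2\log(\Theta\pi_0)+\frac\ell{2c}\log(c\Theta\pi_0).
\]
Let $\zeta\to0$ and compare with \eqref{eq:area}. We find that $\liminf g_0(\tau_2)/n\ge\Psi(\tau_2)-e(\tau_2)$, where $e(\tau_2)\to0$ as $\tau_2\to\infty$. Subtracting \eqref{eq:incr} gives $\liminf g_0(\tau_1)/n\ge\Psi(\tau_1)-e(\tau_2)$. This proves \eqref{eq:weak}.

\emph{Step 5: conclusion.} Since $\RR$ is non-decreasing, \eqref{eq:weak} implies
\[
g_0(1+\varepsilon)-g_0(1)\ge\tfrac12\log(1+\varepsilon)\,R_\ell(\vartheta'n)-o(n).
\]
Insert this and \eqref{eq:strong} in \eqref{eq:low}. Letting $\gamma\to0$, then $\rho\to\infty$, then $\varepsilon\to0$ gives the lower bound $r(n+m)+R_\ell(\vartheta n)-o(n)$ on the minimax risk. \qed

\subsection{Proof of Proposition \ref{prop:svd}}

Let $W=Y-X$, so that $\|W\|_{\rm op}=O_\PP(\sqrt n)$. The singular value of $X$ has order $n$. By Wedin's inequality, the leading right singular vector $\tilde v$ of $Y$, chosen positive, satisfies $|\tilde v-x/|x||=O_\PP(n^{-1/2})$. Every column of $\hat X$ is proportional to $Y\tilde v$, hence to the vector $(1+e_i)_i$, where
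\[
e=\frac{W\tilde v}{x^\top\tilde v},\qquad \Big|e-\frac{Wx}{|x|^2}\Big|=O_\PP(n^{-1/2}).
\]
The coordinates of $Wx/|x|^2$ are i.i.d.\ and centered. Their variance is $\sum_jx_j^4/(L|x|^4)$, which has order $1/n$, and their fourth moment is $O(n^{-2})$. In particular, $\max_i|e_i|\to0$ in probability.

For Gamma noise, $\kl(z,z')=L(z/z'-1-\log(z/z'))$. Minimizing over the factor of proportionality shows that each column contributes at least
\[
2Ln\Big[\log\Big(\frac1n\sum_i\frac1{1+e_i}\Big)+\frac1n\sum_i\log(1+e_i)\Big]=(1+o_\PP(1))\,L\sum_i(e_i-\bar e)^2
\]
to the loss, where $\bar e$ is the average of the $e_i$. By the law of large numbers, the right side is $(1+o_\PP(1))\,n\sum_jx_j^4/|x|^4$. Summing over the $m$ columns completes the proof. \qed

\end{document}
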